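# The error of the normal-case formulas for the matrix equations $X\pm A^*X^{-1}A=I$ with nearly normal $A$

Claude

*Autonomous unpublished manuscript*

## Abstract

When $A$ is normal, the maximal positive definite solutions of $X\pm A^*X^{-1}A=I$ (the plus and minus equations) are $\frac12[I+(I\mp4A^*A)^{1/2}]$, provided $\|A\|\le\frac12$ in the plus case. We ask how large the error of these formulas can be, in the spectral norm and over matrices of all orders, if we know only that $\|A^*A-AA^*\|\le\delta$. For the plus equation with $\|A\|\le\frac12$ we find the largest error exactly. It is a finite continued fraction, it is attained by a weighted shift, and it is at most $c\,\delta^{1/3}$, where $c=0.5786\ldots$ is best possible. For the minus equation with $\delta\le2$ the supremum of the error is $\delta/2$. The same family of weighted shifts minimizes the numerical radius for given $\|A\|$ and $\delta$. Finally, the supremum of $\|A\|^2$ over solvable plus equations is $\frac14+a(\delta/2)^{2/3}+O(\delta)$ as $\delta\to0$, where $-a$ is the largest zero of the derivative of the Airy function.

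## 1 Introduction

This paper concerns the plus equation
$$X+A^*X^{-1}A=I\tag{1}$$
and the minus equation
$$X-A^*X^{-1}A=I,\tag{2}$$
where $A\in\mathbb C^{n\times n}$. Inequalities between Hermitian matrices refer to the semidefinite order. The spectral norm, spectral radius and numerical radius are denoted by $\|\cdot\|$, $\rho(\cdot)$ and $w(\cdot)$. An equation is called *solvable* if it has a positive definite solution, and $X_L$ is then the maximal such solution.

Let $g(t)=\frac12(1+\sqrt{1-4t})$ for $t\le\frac14$, and put
$$Y=g(A^*A)\ \text{ for (1) with }\|A\|\le\tfrac12,\qquad Y=g(-A^*A)\ \text{ for (2)}.\tag{3}$$
If $A$ is normal, then $X_L=Y$. For (1) this was conjectured by Engwerda [6] and proved by Zhan and Xie [18]; for (2) see [9]. For general $A$, the solution can be computed by the following iteration [7,8,10,11], with the upper sign for (1) and the lower sign for (2).

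**Algorithm 1**
$$X_0=\gamma I,\qquad X_k=I\mp A^*X_{k-1}^{-1}A,\quad k=1,2,\ldots.$$

Ivanov, Hasanov and Uhlig [11] obtained good values of $\gamma$ from the singular values of $A$. Fital and Guo [9] proved that one of these values improves the rate of convergence when $A$ is normal. Their motivation was the nearly normal case, in which (3) no longer gives the solution, but that case is treated in [9] only by examples.

We therefore ask how much of the normal theory survives when the matrix
$$C=A^*A-AA^*$$
satisfies $\|C\|\le\delta$. In particular, how far can $Y$ be from $X_L$?

An estimate can be assembled from known results. Kachkovskiy and Safarov [12] proved that $A$ is within distance $O(\delta^{1/2})$ of a normal matrix, uniformly in $n$, and perturbation bounds for (1) and (2) are available [4,17]. This approach gives at best the order $\delta^{1/2}$. For (1) on the whole range $\|A\|\le\frac12$ it gives at best $\delta^{1/4}$, because $g$ has a square root singularity at $\frac14$.

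We do not approximate $A$ by a normal matrix. Our main result is that, for $0<\delta\le\frac14$, the maximum of $\|X_L-Y\|$ for (1), over all $n$ and all $A$ with $\|A\|\le\frac12$ and $\|C\|\le\delta$, equals
$$\omega(\delta)=\frac12-\cfrac{\frac14}{1-\cfrac{\frac14-\delta}{1-\cfrac{\frac14-2\delta}{1-\ddots}}}.\tag{4}$$
The fraction ends with the last positive numerator, whose denominator is $1$. It follows that
$$\|X_L-Y\|\le c\,\|C\|^{1/3},\qquad c=\Big(\frac32\Big)^{1/3}\frac{\Gamma(2/3)}{\Gamma(1/3)}=0.5786\ldots,\tag{5}$$
whenever $\|A\|\le\frac12$, and that $c$ is best possible. We also compare the errors of Algorithm 1 for (1), with the start recommended in [9], to those of a normal problem, uniformly in $k$ and $n$. For (2) with $\delta\le2$, the best bound is $\delta/2$, with no restriction on $\|A\|$. These results are in Section 3.

For normal $A$, equation (1) is solvable exactly when $\|A\|\le\frac12$ [6]. In Section 4 we determine how far this threshold can move. This amounts to minimizing $w(A)$ for given $\|A\|$ and $\delta$. We find a minimizer and prove that every matrix with $\|C\|\le\delta$ satisfies
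$$\|A\|^2\le w(A)^2+a\,(w(A)\delta)^{2/3}+\delta,\tag{6}$$
where $a=1.0187\ldots$ is best possible.

For comparison, [12] gives $\|A\|-w(A)=O(\delta^{1/2})$. Kittaneh's inequality $w(A)^2\ge\frac14\|A^*A+AA^*\|$ [13], recently refined in [3], loses a factor of two for normal matrices. Bounds on $\|A\|-w(A)$ under other hypotheses are given in [5]. We have not found the exact solution of these extremal problems in the literature.

## 2 Preliminaries

The following known results will be used.

**Theorem 1**

(i) [7] *Equation (1) is solvable if and only if $I+\lambda A+\lambda^{-1}A^*$ is positive semidefinite for $|\lambda|=1$ and its determinant is not identically zero. In that case $X_L$ exists, and the iterates of Algorithm 1 with $\gamma=1$ decrease to $X_L$.*

(ii) ([11]; see [9, Theorem 1]) *Let $\|A\|\le\frac12$ and $\beta=g(\|A\|^2)$. Then (1) is solvable, and the iterates with $\gamma=\beta$ increase to $X_L$. In particular, $X_L\ge\beta I\ge\frac12I$.*

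(iii) [8] *Equation (2) has exactly one positive definite solution $X_L$, and $\rho(X_L^{-1}A)<1$.*

By (i), the condition $w(A)<\frac12$ is sufficient for the solvability of (1), and $w(A)\le\frac12$ is necessary. This connection goes back to Ando [1].

We also use that inversion reverses the order of positive definite matrices, that the square root preserves the order of positive semidefinite matrices [2, Chapter V], and that
$$A^*f(AA^*)A=A^*A\,f(A^*A)\tag{7}$$
for any function $f$ on the spectrum of $A^*A$.

Our first observation is that the residual of $X_L$ in the quadratic equation for $Y$ solves a Stein equation whose data involve $C$.

**Proposition 2** *Let $X>0$ satisfy $X\pm A^*X^{-1}A=I$. Put $S=X^{-1}A$ and $D=\pm(X-X^2)-A^*A$. Then*
$$\pm D-S^*DS=S^*CS.\tag{8}$$

**PROOF.** We have
$$S^*XS=S^*A=A^*S=\pm(I-X),\qquad S^*X^2S=A^*A.\tag{9}$$
Hence $S^*A^*AS=S^*CS+(I-X)^2$, and
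$$S^*DS=(I-X)\mp A^*A-S^*CS-(I-X)^2=\pm D-S^*CS.\qquad\square$$

For the rest of this section, fix $\delta>0$. Define rational functions by
$$\phi_0(t)=1,\qquad\phi_k(t)=1-\frac{t}{\phi_{k-1}(t-\delta)},$$
and sets by
$$J_0=\mathbb R,\qquad J_k=\{t:\ t-\delta\in J_{k-1},\ \phi_k(t)>0\}.$$

**Lemma 3** *For each $k\ge0$ the following hold.*

(i) *$J_k=(-\infty,\tau_k)$ for some $\tau_k\in(0,\infty]$, and $\phi_k$ is concave on $J_k$. If $H_1\le H_2$ are Hermitian with spectra in $J_k$, then $\phi_k(H_1)\ge\phi_k(H_2)$.*

(ii) *$\tau_k>\frac14$, and $\phi_k-g$ is nonnegative and nondecreasing on $[0,\frac14]$.*

**PROOF.** We prove (i) by induction, together with a representation
$$\frac1{\phi_k(t)}=b+\sum_i\frac{r_i}{z_i-t},\qquad b\ge0,\quad r_i>0,\quad z_i\ge\tau_k,\tag{10}$$
in which the sum is finite. For $k=0$, take $b=1$ and an empty sum.

Suppose (10) holds for $k-1$, and put $s_i=z_i+\delta>0$. Then
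$$\phi_k(t)=1+\sum_ir_i-bt-\sum_i\frac{r_is_i}{s_i-t}.$$
On $(-\infty,\tau_{k-1}+\delta)$ this function is concave and strictly decreasing. It reverses the matrix order there, since $H\mapsto(s_iI-H)^{-1}$ preserves it. As $\phi_k(0)=1$, statement (i) follows.

The same formula shows that the real rational function $1/\phi_k$ maps the open upper half-plane into itself. Such a function has the form $b+b't+\sum_i r_i/(z_i-t)$, with new real coefficients and $r_i>0$ [2, Section V.4]. Since $1/\phi_k$ is finite on $J_k$, we have $z_i\ge\tau_k$. Its values for $t\le0$ lie in $(0,1]$, so $b'=0$ and $b\ge0$. This proves (10) for $k$.

Statement (ii) is clear for $k=0$. Assume it for $k-1$. By (i), for $t\in[0,\frac14]$ we have
$$\phi_{k-1}(t-\delta)\ge\phi_{k-1}(t)\ge g(t),$$
and for $t\in[0,\frac14)$ we have
$$0\le-\phi_{k-1}'(t-\delta)\le-\phi_{k-1}'(t)\le-g'(t).$$
Since $g(t)=1-t/g(t)$, it follows that $\phi_k\ge g>0$ on $[0,\frac14]$, and that
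$$-\phi_k'(t)=\frac1{\phi_{k-1}(t-\delta)}-\frac{t\,\phi_{k-1}'(t-\delta)}{\phi_{k-1}(t-\delta)^2}\le\frac1{g(t)}-\frac{t\,g'(t)}{g(t)^2}=-g'(t).\qquad\square$$

We now stop the continued fraction at its last positive numerator. Put $\Phi(t)=1$ for $t\le0$ and $\Phi(t)=\phi_{\lceil t/\delta\rceil}(t)$ for $t>0$. Then
$$\Phi(t)=1-\frac t{\Phi(t-\delta)}\quad(t>0),\qquad\omega(\delta)=\Phi(\tfrac14)-\tfrac12.\tag{11}$$
Call $t$ *admissible* if $\Phi(t),\Phi(t-\delta),\Phi(t-2\delta),\ldots$ are all positive. For $t>0$ this means $t\in J_{\lceil t/\delta\rceil}$, so every $t\le\frac14$ is admissible.

When $t/\delta$ is a positive integer, (11) is a rescaled recurrence for ratios of Hermite polynomials. Their classical asymptotics [15, Section 8.22] suggest a comparison with the Airy function $\operatorname{Ai}$. We prove the bounds we need directly.

Let $-a=-1.0187\ldots$ be the largest zero of $\operatorname{Ai}'$. The function $\operatorname{Ai}$ is positive on $[-a,\infty)$, and we put $F=-\operatorname{Ai}'/\operatorname{Ai}$ there. Then $F(-a)=0$ and $F(0)=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$ [14, Chapter 9]. Define
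$$\epsilon=(4\delta)^{1/3},\qquad t_*=\frac{1+a\epsilon^2}4=\frac14+a\Big(\frac\delta2\Big)^{2/3},$$
$$U(t)=\frac12+\frac\epsilon2\,F\Big(\frac{1-4t}{\epsilon^2}\Big),\qquad t\le t_*.$$

**Lemma 4**

(i) *If $t\le t_*$ is admissible, then $\Phi(t)\le U(t)$.*

(ii) *If $\delta\le\frac1{16}$ and $0<t\le t_*-\delta$, then $t$ is admissible and $\Phi(t)\ge U(t+\delta)$.*

**PROOF.** From $\operatorname{Ai}''=z\operatorname{Ai}$ and $((\operatorname{Ai}')^2-z\operatorname{Ai}^2)'=-\operatorname{Ai}^2$ we get
$$F'(z)=F(z)^2-z=\int_0^\infty\frac{\operatorname{Ai}(z+s)^2}{\operatorname{Ai}(z)^2}\,ds=\int_0^\infty\exp\Big(-2\int_z^{z+s}F\Big)ds.$$
Thus $F$ is increasing and nonnegative, and the last expression then shows that $F$ is concave. For $z>0$ we also obtain $F(z)>\sqrt z$ and $F'(z)\le1/(2F(z))$.

Let $t\le t_*$, $z=(1-4t)/\epsilon^2$, $F_0=F(z)$ and $F_1=F(z+\epsilon)$. Then
$$4(1-U(t))U(t-\delta)=1+\epsilon(F_1-F_0)-\epsilon^2F_0F_1.$$
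Concavity gives
$$\epsilon(F_1^2-z-\epsilon)\le F_1-F_0\le\epsilon(F_0^2-z).$$
Since $F_0^2\le F_0F_1\le F_1^2$, we conclude that
$$t-\delta\le(1-U(t))\,U(t-\delta)\le t.\tag{12}$$

(i) For $t\le0$ we have $U(t)\ge g(t)\ge1=\Phi(t)$. For $t>0$, induction on $\lceil t/\delta\rceil$ and the right inequality in (12) give
$$\Phi(t)\le1-\frac{t}{U(t-\delta)}\le U(t).$$

(ii) First let $0<t\le\delta$, and put $z=(1-4t-4\delta)/\epsilon^2\ge1/(2\epsilon^2)$. Then $F'(z)\le1/(2\sqrt z)\le\epsilon$, so
$$\epsilon^2F(z)^2=\epsilon^2(z+F'(z))\le1-4t\le(1-2t)^2.$$
Hence $U(t+\delta)\le1-t=\Phi(t)$. For $t>\delta$, induction and the left inequality in (12), taken at $t+\delta$, give
$$\Phi(t)\ge1-\frac t{U(t)}\ge U(t+\delta)>0.\qquad\square$$

## 3 Error analysis for the nearly normal case

### 3.1 The plus equation

We bound $X_L-Y$ from above with the functions $\phi_k$, and from below with Proposition 2. We then show that the worst error occurs on the upper side.

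**Lemma 5** *Let (1) be solvable and let $C\ge-\delta I$, where $\delta>0$. Let $X_k$ be the iterates of Algorithm 1 with $\gamma=1$. Then for all $k\ge0$ we have $\|A\|^2<\tau_k$ and*
$$X_L\le X_k\le\phi_k(A^*A)\le\phi_k(AA^*-\delta I).\tag{13}$$

**PROOF.** The first inequality is in Theorem 1(i), and the case $k=0$ is clear. If the statement holds for $k-1$, then by (7)
$$0<X_k\le I-A^*\phi_{k-1}(AA^*-\delta I)^{-1}A=\phi_k(A^*A).$$
In particular $\phi_k(\|A\|^2)>0$, so $\|A\|^2\in J_k$. The last inequality in (13) now follows from Lemma 3(i), since $AA^*-\delta I\le A^*A$. $\square$

The extremal matrices are weighted shifts whose squared weights rise and then fall in steps of $\delta$. For $\sigma,\delta>0$ put
$$m=\lceil\sigma^2/\delta\rceil,\qquad t_j=\max\{\sigma^2-|j|\delta,\,0\}.$$
Label the standard basis of $\mathbb C^{2m}$ as $e_{1-m},\ldots,e_m$, and define $T=T(\sigma,\delta)$ by
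$$Te_j=\sqrt{t_j}\,e_{j+1}\quad(j<m),\qquad Te_m=0.$$
Then $T^*T=\operatorname{diag}(t_j)$ and $TT^*=\operatorname{diag}(t_{j-1})$. So $\|T\|=\sigma$ and $\|T^*T-TT^*\|\le\delta$.

Let $\sigma\le\frac12$ and $A=T$. The iterates of Algorithm 1 are diagonal, so $X_L=\operatorname{diag}(x_j)$, where $x_m=1$ and $x_j=1-t_j/x_{j+1}$. By (11),
$$x_j=\Phi(t_j),\qquad0\le j\le m.\tag{14}$$
Lemma 5 gives $\Phi(\sigma^2)=x_0\le\phi_k(\sigma^2)$ for every $k$. Therefore $\Phi=\min_k\phi_k$ on $[0,\frac14]$. By Lemma 3,
$$\Phi\text{ is concave and nonincreasing on }[0,\tfrac14],\text{ and }\Phi\ge g\text{ there}.\tag{15}$$

The next proof begins with the familiar device of testing a difference of two squares on an eigenvector of the difference of their roots.

**Lemma 6** *Let $\|A\|\le\frac12$ and $C\le\delta I$, where $\delta>0$. If $\mu$ is a positive eigenvalue of $Y-X_L$, then $\mu<\frac12$ and*
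$$8\mu^3\le\delta(1-2\mu)^2.$$

**PROOF.** Take $S$ and $D$ from Proposition 2 with $X=X_L$. Put $P=X_L-\frac12I$ and $R=Y-\frac12I$. By Theorem 1(ii), $P\ge0$ and $\|S\|\le1$. Since $R^2=\frac14I-A^*A$, we have $D=R^2-P^2$. By (9),
$$S^*(P+2P^2)S=S^*(2X_L^2-X_L)S=2A^*A-I+X_L=P-2P^2-2D.$$
Hence
$$P-S^*PS\ge2D.\tag{16}$$

Let $\xi$ be a unit vector with $R\xi=P\xi+\mu\xi$. Put $p=\xi^*P\xi$ and $d_j=(S^j\xi)^*D(S^j\xi)$. Then
$$d_0=\|R\xi\|^2-\|P\xi\|^2=\mu^2+2\mu p>0.\tag{17}$$
By (8),
$$d_j-d_{j+1}=(S^{j+1}\xi)^*C(S^{j+1}\xi)\le\delta,$$
so $d_j\ge d_0-j\delta$.

Let $N=\lceil d_0/\delta\rceil$. Apply (16) to the vectors $S^j\xi$ for $0\le j<N$ and add. Since $P\ge0$, we obtain
$$\begin{aligned}p&\ge2Nd_0-N(N-1)\delta\\&=d_0+\frac{d_0^2}\delta+\frac{(N\delta-d_0)(d_0-(N-1)\delta)}\delta\ \ge\ d_0+\frac{d_0^2}\delta.\end{aligned}$$
Substitution in (17) gives
$$(1-2\mu)d_0\ge\mu^2+\frac{2\mu d_0^2}\delta\ge\sqrt{\frac{8\mu^3}\delta}\;d_0,$$
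which proves both claims. $\square$

The number $\omega(\delta)$ satisfies the opposite inequality.

**Lemma 7** *Let $0<\delta\le\frac14$ and $\omega=\omega(\delta)$. Then $0<\omega<\frac12$ and $8\omega^3\ge\delta(1-2\omega)^2$.*

**PROOF.** For $j\ge0$ put $t_j=\max\{\frac14-j\delta,0\}$ and $p_j=\Phi(t_j)-\frac12$. The sequence $t_j$ is convex and nonincreasing. By (15), the sequence $p_j$ is concave and nondecreasing, and
$$p_j\ge\min\{j\delta,\tfrac14\}^{1/2}.\tag{18}$$
By (11), $\omega=p_0=p_1/(1+2p_1)\in(0,\frac12)$. Thus $p_1=\omega/(1-2\omega)$, and the first increment is $s=p_1-p_0=2\omega p_1$. We must show that the number $8\omega p_1^2=4sp_1$ is at least $\delta$.

If $\omega\ge\frac18$, this follows from $p_1^2\ge\delta$.

If $\omega<\frac18$, then $p_1<\frac16$. The interval $[p_0,p_1]$ has length $s$, so it contains $js$ for some integer $j\ge1$. By concavity,
$$p_j\le p_0+js\le2js\le2p_1<\tfrac12.$$
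Now (18) gives $j\delta\le p_j^2\le4j^2s^2\le4jsp_1$, as required. $\square$

These lemmas yield the main result of the paper.

**Theorem 8** *For equation (1) the following hold.*

(i) *Let $0<\sigma\le\frac12$ and $\delta>0$. If $\|A\|\le\sigma$ and $\|C\|\le\delta$, then*
$$-\tfrac12\delta^{1/3}I\le X_L-Y\le\big(\Phi(\sigma^2)-g(\sigma^2)\big)I.$$
*For $A=T(\sigma,\delta)$, the constant on the right is an eigenvalue of $X_L-Y$.*

(ii) *Let $0<\delta\le\frac14$. The maximum of $\|X_L-Y\|$ over square matrices $A$ of all orders with $\|A\|\le\frac12$ and $\|C\|\le\delta$ is $\omega(\delta)$. It is attained at $A=T(\frac12,\delta)$.*

(iii) *With $c$ as in (5), we have $\omega(\delta)\le c\,\delta^{1/3}$ for $0<\delta\le\frac14$, and $\omega(\delta)=c\,\delta^{1/3}+O(\delta^{2/3})$ as $\delta\to0$.*

**PROOF.** (i) The lower bound follows from Lemma 6. With $m=\lceil\sigma^2/\delta\rceil$, Lemmas 5 and 3(ii) give
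$$X_L-Y\le(\phi_m-g)(A^*A)\le\big(\phi_m(\sigma^2)-g(\sigma^2)\big)I,$$
and $\phi_m(\sigma^2)=\Phi(\sigma^2)$. For $A=T(\sigma,\delta)$, equation (14) shows that $e_0$ is an eigenvector with this eigenvalue.

(ii) By (i), $X_L-Y\le\omega(\delta)I$, and $\omega(\delta)$ is an eigenvalue when $A=T(\frac12,\delta)$. The function $8x^3/(1-2x)^2$ is strictly increasing on $(0,\frac12)$. So Lemmas 6 and 7 give $Y-X_L\le\omega(\delta)I$ as well.

(iii) Lemma 4(i) gives $\omega(\delta)\le\frac\epsilon2F(0)=c\,\delta^{1/3}$. If $\delta\le\frac1{16}$, then $\epsilon\le a$, so $\frac14\le t_*-\delta$. Lemma 4(ii) then gives
$$\omega(\delta)\ge\tfrac\epsilon2F(-\epsilon)=\tfrac\epsilon2F(0)+O(\epsilon^2).\qquad\square$$

The restriction $\delta\le\frac14$ in (ii) loses nothing, because $\|C\|\le\|A\|^2$. In particular, (5) is proved.

We next consider Algorithm 1 with $\gamma=\beta$, the choice recommended in [9]. We compare it with the same algorithm for the normal matrix $|A|=(A^*A)^{1/2}$, whose maximal solution is $Y$.

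**Theorem 9** *Let $\sigma=\|A\|\le\frac12$, $\beta=g(\sigma^2)$ and $\|C\|\le\delta$. Let $X_k$ and $Y_k$ be the iterates of Algorithm 1 for (1) with $\gamma=\beta$ and with coefficients $A$ and $|A|$, respectively.*

(i) *For all $k\ge0$,*
$$\|(X_L-X_k)-(Y-Y_k)\|\le\delta^{1/3}.$$

(ii) *If $\sigma<\frac12$ and $K=(1-\beta)/(1-4\sigma^2)$, then $\|X_k-Y_k\|\le K\delta$ for all $k$, and $\|X_L-Y\|\le K\delta$. No smaller constant depending only on $\sigma$ is possible.*

**PROOF.** Let $Z_k$ be the corresponding iterates for $|A^*|$. The matrices $Y_k$ and $Z_k$ are the same function of $A^*A$ and $AA^*$, respectively. By (7),
$$Y_k=I-A^*AY_{k-1}^{-1}=I-A^*Z_{k-1}^{-1}A,\qquad Z_k=I-AA^*Z_{k-1}^{-1}.$$
All three sequences are bounded below by $\beta I$. Put $q=\sigma^2/\beta^2=(1-\beta)/\beta\le1$. Then
$$\begin{aligned}\|Y_k-Z_k\|&\le\delta/\beta+q\|Y_{k-1}-Z_{k-1}\|,\\ \|X_k-Y_k\|&\le q\big(\|X_{k-1}-Y_{k-1}\|+\|Y_{k-1}-Z_{k-1}\|\big).\end{aligned}\tag{19}$$

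(i) From (19) we get $\|Y_k-Z_k\|\le2k\delta$ and $\|X_k-Y_k\|\le k(k-1)\delta$. If $(k+1)\delta^{1/3}\le\frac12$, then by (5) the norm in (i) is at most $(c+\frac14)\delta^{1/3}\le\delta^{1/3}$.

For the remaining $k$ we use the bound
$$0\le X_L-X_k\le\frac1{2k+2}I.\tag{20}$$
Its left inequality and the case $k=0$ follow from Theorem 1. If $X_L\le X_{k-1}+\eta I$ with $\eta=1/(2k)$, then $X_{k-1}\ge\frac12I$ gives
$$X_L-X_k\le A^*\big(X_{k-1}^{-1}-(X_{k-1}+\eta I)^{-1}\big)A\le\frac\eta{1+2\eta}I,$$
which proves (20) by induction. The matrix $Y-Y_k$ satisfies the same bounds. So the norm in (i) is at most $1/(2k+2)$, which is less than $\delta^{1/3}$ when $(k+1)\delta^{1/3}>\frac12$.

(ii) Here $q<1$, and (19) gives
$$\|X_k-Y_k\|\le\frac{q\delta}{\beta(1-q)^2}=K\delta.$$
Letting $k\to\infty$ gives the bound on $\|X_L-Y\|$.

For sharpness, let $\sigma>0$ and $A=T(\sigma,\delta)$. Then $S$ is nilpotent, and (8) gives $D=\sum_{j\ge1}(S^*)^jCS^j$. The diagonal entry at $e_0$ yields
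$$(x_0-\beta)(x_0+\beta-1)=\sum_{j=1}^m(t_{j-1}-t_j)\prod_{i=0}^{j-1}\frac{t_i}{x_{i+1}^2}.$$
All terms are nonnegative. For fixed $j$ and $\delta\to0$, we eventually have $t_{j-1}-t_j=\delta$, and $x_j\to\beta$ by the bound just proved. Therefore
$$\liminf_{\delta\to0}\frac{x_0-\beta}\delta\ge\frac1{2\beta-1}\sum_{j\ge1}q^j=K.\qquad\square$$

Suppose that $A$ has a singular value below $\|A\|$, and let $\sigma'$ be the largest one. By [9, Theorem 5], $Y-Y_k$ tends to zero with rate $(\sigma'/g(\sigma'^2))^2$. Theorem 9 shows that the error for $A$ follows this sequence at least until it reaches the level $\delta^{1/3}$. This is a quantitative form of the passage from normal to nearly normal matrices in [9].

### 3.2 The minus equation

For (2), Proposition 2 leads directly to bounds on both sides. For $t\ge0$ put
$$\ell(t)=\tfrac12\Big(1-\delta+\sqrt{(1+\delta)^2+4t}\Big),\qquad u(t)=\tfrac12\Big(1+\delta+\sqrt{(1-\delta)^2+4t}\Big).$$

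**Theorem 10** *If $\|C\|\le\delta$, the positive definite solution of (2) satisfies*
$$\ell(A^*A)\le X_L\le u(A^*A),\tag{21}$$
*and*
$$\|X_L-Y\|\le\max\{\delta/2,\ \delta-1\}.\tag{22}$$
*For each $\delta\in(0,2]$ and each $n\ge2$, the supremum of $\|X_L-Y\|$ over all $A\in\mathbb C^{n\times n}$ with $\|C\|\le\delta$ is $\delta/2$.*

**PROOF.** Let $S=X_L^{-1}A$ and $D=X_L^2-X_L-A^*A$. Since $\rho(S)<1$, equations (8) and (9) give
$$D=\sum_{j\ge1}(-1)^j(S^*)^jCS^j,\qquad X_L-I=\sum_{j\ge1}(S^*)^jS^j.$$
Hence $-\delta(X_L-I)\le D\le\delta(X_L-I)$. Completing the squares, we find
$$\Big(X_L-\frac{1+\delta}2I\Big)^2\le A^*A+\frac{(1-\delta)^2}4I,$$
$$\Big(X_L-\frac{1-\delta}2I\Big)^2\ge A^*A+\frac{(1+\delta)^2}4I.$$
Take square roots. In the first inequality use $H\le(H^2)^{1/2}$ for Hermitian $H$, and in the second use $X_L\ge I$. This proves (21).

For $t\ge0$ we have $g(-t)-\ell(t)\le\delta/2$, and
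$$u(t)-g(-t)\le\frac\delta2+\frac12\max\{|1-\delta|-1,\,0\}.$$
These inequalities give (22).

For sharpness, take
$$A=\begin{pmatrix}0&\sqrt t\\ \sqrt{t+\delta}&0\end{pmatrix},\qquad t\ge0.$$
Then $A^*A=\operatorname{diag}(t+\delta,t)$ and $\|C\|=\delta$. The positive numbers $x=u(t+\delta)$ and $y=\ell(t)$ satisfy
$$x=y+\delta,\qquad(x-1)y=t+\delta,\qquad(y-1)x=t.$$
Thus $X_L=\operatorname{diag}(x,y)$, and each bound in (21) is attained in one diagonal entry. As $t\to\infty$, we have $g(-t)-\ell(t)\to\delta/2$. For $n>2$, append a zero block. $\square$

## 4 Solvability of the plus equation and the numerical radius

Lemma 5 does not require $\|A\|\le\frac12$. Applied to both $A$ and $A^*$, it limits the norm of any $A$ for which (1) is solvable. We first need a criterion for the shifts $T(\sigma,\delta)$. Its proof is the standard argument for chain sequences [16].

**Lemma 11** *If $\sigma^2-\delta$ is admissible and $\Phi(\sigma^2-\delta)\ge\sigma$, then $w(T(\sigma,\delta))\le\frac12$.*

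**PROOF.** Put $x_j=\Phi(t_j)\in(0,1]$ for $1\le j\le m$. Then $x_1\ge\sigma$, $x_m=1$, and $t_j=(1-x_j)x_{j+1}$ for $1\le j<m$. For $\xi\in\mathbb C^{2m}$ and $1\le j<m$ we have
$$\begin{aligned}2\sqrt{t_j}\,|\xi_j\xi_{j+1}|&\le(1-x_j)|\xi_j|^2+x_{j+1}|\xi_{j+1}|^2,\\ 2\sqrt{t_{-j}}\,|\xi_{1-j}\xi_{-j}|&\le(1-x_j)|\xi_{1-j}|^2+x_{j+1}|\xi_{-j}|^2.\end{aligned}$$
Also $2\sigma|\xi_0\xi_1|\le x_1(|\xi_0|^2+|\xi_1|^2)$. Adding all these inequalities gives $2|\xi^*T\xi|\le\|\xi\|^2$. $\square$

**Theorem 12** *Let $A\ne0$ and $\|C\|\le\delta$, where $\delta>0$. Then*
$$w(A)\ge w\big(T(\|A\|,\delta)\big),\tag{23}$$
*and (6) holds. On the other hand, for all sufficiently small $\delta>0$,*
$$w(T(\sigma,\delta))\le\tfrac12\quad\text{when}\quad\sigma^2=\tfrac14+a(\delta/2)^{2/3}-\delta.\tag{24}$$
*In particular, the constant $a$ in (6) cannot be decreased.*

**PROOF.** Put $\sigma=\|A\|$, and suppose first that $w(A)<\frac12$. Then (1) is solvable for both $A$ and $A^*$. Let $X_L$ be the maximal solution for $A$, and let $X_k'>0$ be the iterates for $A^*$ with $\gamma=1$.

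We claim that
$$A^*X_L^{-1}A=I-X_L\le X_k'\qquad(k\ge0).$$
This is clear for $k=0$. If it holds for $k$, then
$$\begin{pmatrix}X_L&A\\A^*&X_k'\end{pmatrix}\ge0.$$
The other Schur complement gives $A(X_k')^{-1}A^*\le X_L$, which is the claim for $k+1$.

Lemma 5, applied to $A$ and to $A^*$, now gives
$$A^*\phi_k(AA^*-\delta I)^{-1}A\le A^*X_L^{-1}A\le X_k'\le\phi_k(A^*A-\delta I).$$
By (7), the two outer matrices are functions of $A^*A$. Comparing them at the eigenvalue $\sigma^2$, and using the first assertion of Lemma 5, we obtain
$$\sigma\le\phi_k(\sigma^2-\delta),\qquad\sigma^2<\tau_k\qquad(k\ge0).\tag{25}$$
Thus $\sigma^2-\delta$ is admissible and $\Phi(\sigma^2-\delta)\ge\sigma$. By Lemma 11, $w(T(\sigma,\delta))\le\frac12$.

We also have $\sigma^2<t_*+\delta$. Otherwise (25) shows that $t_*$ is admissible, and for $k=\lceil t_*/\delta\rceil$ it gives
$$\Phi(t_*)=\phi_k(t_*)\ge\phi_k(\sigma^2-\delta)\ge\sigma>\tfrac12=U(t_*).$$
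This contradicts Lemma 4(i).

For general $A$, take $r>w(A)$ and apply these two conclusions to $A/(2r)$, with $\delta/(4r^2)$ in place of $\delta$. Since
$$T\Big(\frac\sigma{2r},\frac\delta{4r^2}\Big)=\frac1{2r}T(\sigma,\delta),$$
we get $w(T(\sigma,\delta))\le r$ and $\sigma^2<r^2+a(r\delta)^{2/3}+\delta$. Letting $r\to w(A)$ proves (23) and (6).

Finally, let $\sigma^2=t_*-\delta$ with $\delta$ small. Since $F(-a)=0$ and $F'(-a)=a$, Lemma 4(ii) gives
$$\Phi(\sigma^2-\delta)\ge U(\sigma^2)=\tfrac12+\tfrac\epsilon2F(-a+\epsilon)=\tfrac12+\tfrac a2\epsilon^2+O(\epsilon^3).$$
On the other hand, $\sigma\le\sqrt{t_*}\le\frac12+\frac a4\epsilon^2$. So Lemma 11 applies for small $\delta$ and proves (24). $\square$

Since $T(\|A\|,\delta)$ itself satisfies the hypotheses, (23) is the best lower bound for $w(A)$ that depends only on $\|A\|$ and $\delta$. For $\delta\ge\|A\|^2$ the shift has order $2$, and (23) is the classical inequality $w(A)\ge\frac12\|A\|$.

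**Corollary 13** *For all sufficiently small $\delta>0$, the supremum of $\|A\|^2$ over matrices of all orders with $\|C\|\le\delta$ for which (1) is solvable differs from $\frac14+a(\delta/2)^{2/3}$ by at most $\delta$.*

**PROOF.** Solvability implies $w(A)\le\frac12$, so (6) gives the upper estimate. For the lower estimate take $A=\theta T(\sigma,\delta)$, with $\sigma$ as in (24) and $0<\theta<1$. Then $w(A)<\frac12$, so (1) is solvable. Now let $\theta\to1$. $\square$

## 5 Examples

Both examples concern the plus equation.

**Example 1.** The matrix $A=T(\frac12,\frac18)$ has order $4$, and its squared weights are $\frac18,\frac14,\frac18$. Here
$$X_L=\operatorname{diag}\Big(\frac{33}{40},\frac57,\frac78,1\Big),\qquad Y=\operatorname{diag}\Big(\frac{2+\sqrt2}4,\frac12,\frac{2+\sqrt2}4,1\Big).$$
Thus $\|X_L-Y\|=\frac3{14}$. By Theorem 8, no matrix with $\|A\|\le\frac12$ and $\|C\|\le\frac18$ has a larger error. Table 1 lists further values obtained from (4).

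**Table 1.** The largest error and the bound (5)

| $\delta$ | Order of $T(\frac12,\delta)$ | $\omega(\delta)$ | $c\,\delta^{1/3}$ |
|---|---|---|---|
| 1/4 | 2 | 0.2500 | 0.3645 |
| 1/8 | 4 | 0.2143 | 0.2893 |
| 1/16 | 8 | 0.1810 | 0.2296 |
| 1/100 | 50 | 0.1097 | 0.1247 |

**Example 2.** The order of $T(\frac12,\delta)$ grows as $\delta\to0$, but the exponent $\frac13$ is already sharp for real matrices of order $2$. For small $s>0$, let
$$P=\begin{pmatrix}s&0\\0&2s\end{pmatrix},\qquad W=\begin{pmatrix}\cos s&-\sin s\\ \sin s&\cos s\end{pmatrix},$$
and put $X=\frac12I+P$ and $A=X^{1/2}W(I-X)^{1/2}$. Then $X$ solves (1).

Both $W^*PW-P$ and $P-WPW^*$ equal $s^2\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(s^3)$. It follows that both $A^*A$ and $AA^*$ equal
$$\tfrac14I-s^2M+O(s^3),\qquad M=\begin{pmatrix}1&-\frac12\\-\frac12&4\end{pmatrix}>0.$$
So $\|A\|<\frac12$ for small $s$, and $\|C\|=O(s^3)$. We have $X=X_L$, because
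$$\|X_L-X\|=\|A^*X^{-1}(X_L-X)X_L^{-1}A\|\le4\|A\|^2\|X_L-X\|.$$
Finally,
$$Y-X_L=s\big(M^{1/2}-\operatorname{diag}(1,2)\big)+O(s^2).$$
The leading coefficient is nonzero, since $M$ is not diagonal. Hence $\|X_L-Y\|$ is at least a positive constant times $\|C\|^{1/3}$ as $s\to0$.

## 6 Conclusions

For the plus equation with $\|A\|\le\frac12$ and $\|A^*A-AA^*\|\le\delta$, the largest error of the normal-case formula is the continued fraction (4), which is asymptotic to $c\,\delta^{1/3}$. For fixed $\|A\|<\frac12$ the error is $O(\delta)$, and Theorem 9 gives the best constant. With the start $\beta I$, the errors of the fixed-point iteration stay within $\delta^{1/3}$ of those for the normal matrix $|A|$. The weighted shifts $T(\sigma,\delta)$ are extremal both for the formula and for the numerical radius.

For the minus equation, the supremum of the error is $\delta/2$ when $\delta\le2$. We have not determined the exact worst value of $\|X_L-Y\|$ for the minus equation with $\delta>2$, or for the plus equation under a stricter bound $\|A\|\le\sigma<\frac12$. In the latter case, Theorem 8(i) gives the exact worst value of the largest eigenvalue of $X_L-Y$.
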